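\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{application}[definition]{Application}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bd}{\mathbf d}
\newcommand{\bq}{\mathbf q}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Relativized Fej\'er monotonicity of Dykstra's algorithm:\\ three sets versus four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kohlenbach and Pinto showed that Dykstra's algorithm for $N$ convex sets is locally Fej\'er monotone relative to a property $S$ which can be read off the iterates computed so far. Their rates depend on the time it takes to meet an almost feasible iterate satisfying $S$. We prove that this time is polynomial in the inverse accuracy if $N\le3$. If $N\ge4$, it is exponential in the worst case, not only for their $S$ but for every property which can be read off the iterates computed so far. It becomes polynomial again if the verdict on the $n$-th iterate may be postponed until step $\Lambda n$, and the critical value of $\log\Lambda$ lies between $N/4-O(1)$ and $N/\pi$.
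\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space and $C_1,\ldots,C_N$, $N\ge2$, be closed convex subsets with $C:=\bigcap_iC_i\ne\emptyset$. Reading the indices of the sets modulo $N$, Dykstra's algorithm starts from $x_0\in X$ and $q_n:=0$ for $n\le0$ and computes
\[
x_n:=P_{C_n}(x_{n-1}+q_{n-N}),\qquad q_n:=x_{n-1}+q_{n-N}-x_n .
\]
By the theorem of Boyle and Dykstra \cite{BD}, $(x_n)$ converges strongly to $P_Cx_0$. Unlike a Fej\'er monotone sequence, it may come very close to a point of $C$ and then move away again. Kohlenbach and Pinto \cite{KP}, building on \cite{Pinto}, observed that this cannot happen at an index $n$ for which
\[
s_n:=\sum_{i=n-N+1}^n\ip{x_i-x_n}{q_i}
\]
is small. They abstracted from this the notion of a \emph{locally $S$-relativized Fej\'er monotone} sequence, the property for Dykstra's algorithm being $S_0(n,k):\equiv s_n<\frac1{k+1}$. Their rates of convergence and of metastability are built from an \emph{approximate $C/S$-point bound} $\Phi$: some $x_n$ with $n\le\Phi(k)$ is $\frac1{k+1}$-close to every $C_i$ and satisfies $S(n,k)$. The bound for $S_0$ which they take from \cite{Pinto} is of the form $\exp(O(N^4k^4))$.\\

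In this theory $S$ is a free parameter. Essentially every convergent sequence fits into it if $S$ may refer to the whole tail of the sequence \cite[Proposition~2.9]{KP}, whereas $S_0(n,k)$ can be tested at step $n$. We ask: \emph{how small can $\Phi$ be made if $S$ has to be testable while the algorithm runs?} In the language of optimization, the question is how soon one can certify that an iterate, if it is close to $C$, is also close to the solution.

That stopping Dykstra's algorithm is delicate is well known. The iterates can stall for arbitrarily long \cite{BBHK}, and Birgin and Raydan \cite{BR} proposed stopping criteria which are not misled by this. Rates of convergence are available under assumptions on the sets, see \cite{DH,WP,Pinto} and, for contraction of the dual energy, \cite{Park}. We know of no lower bound for $\Phi$ in the literature, and of no upper bound for general sets better than the one above.\\

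The answer turns out to depend on $N$. Put
\[
\lambda_N^+:=\frac1{\sin(\pi/N)}-1,\qquad
\lambda_N^-:=\max\left\{\frac N{120},\ \frac N4-1-\frac2N\right\}\quad(\text{the latter for }N\ge4).
\]
For $N\le3$ the property $S_0$ has a bound $\Phi(k)=O(k^7)$. For $N\ge4$ its least bound satisfies
\[
\left(\tfrac12\lambda_N^--o(1)\right)k\le\log\Phi(k)\le\left(\tfrac12\lambda_N^++o(1)\right)k,
\]
and no other property of $x_0,\ldots,x_n$ avoids exponential growth. This remains so if $S(n,k)$ may inspect $x_0,\ldots,x_{\lfloor\Lambda n\rfloor}$ with $\log\Lambda<\lambda_N^-$. For $\log\Lambda>\lambda_N^+$, however, a simple modification of $S_0$ has a polynomial bound. These statements are Theorems~\ref{upper} and~\ref{lower}. None of them assumes any regularity of the sets.

The proofs borrow three general ideas. Quadratic forms with homogeneous kernels are estimated by the Mellin transform, as is classical for inequalities of Hardy--Hilbert type (cf.\ \cite[Chapter~IX]{HLP}). Adding up convexity inequalities with decreasing weights is the multiplier method of Zames and Falb \cite{ZF}. Recovering convex sets from prescribed points and normals is the interpolation principle of performance estimation \cite{THG}.

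\section{Relativizations with bounded look-ahead}

We fix $N$ and an infinite dimensional real Hilbert space $X$ (the dimension matters only for the lower bounds). An \emph{instance} is a tuple $(C_1,\ldots,C_N,x_0)$ as above, normalized by $\dist(x_0,C)\le1$. We write $f(x):=\max_i\dist(x,C_i)$.

\begin{definition}\label{def-rel}
A \emph{relativization} $S$ with modulus $\rho:\N\to\N$ assigns to every instance a property $S(n,k)$ of $(n,k)\in\N^2$ such that $S(n,k+1)\to S(n,k)$ and, for all $p\in C$ and $r,n\in\N$,
\begin{equation}\tag{$*$}\label{fejer}
\|x_n-p\|<\tfrac1{\rho(r)+1}\wedge S(n,\rho(r))\ \to\
\forall l\in\N\left(\|x_{n+l}-p\|^2\le\|x_n-p\|^2+\tfrac1{r+1}\right).
\end{equation}
A function $\Phi:\N\to\N$ is an \emph{approximate $C/S$-point bound} if for every instance
\[
\forall k\in\N\,\exists n\le\Phi(k)\left(f(x_n)\le\tfrac1{k+1}\wedge S(n,k)\right).
\]
\end{definition}

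These are Definitions~3.1 and~2.1 of \cite{KP}, with the choice $G(a)=H(a)=a^2$ made there for Dykstra's algorithm and with $\rho,\Phi$ common to all instances. A modulus can always be enlarged, so we assume $\rho(r)\ge r$.

\begin{definition}
Let $\Lambda\ge1$. A relativization has \emph{look-ahead $\Lambda$} if, for all $n,k$, any two instances which generate the same points $x_0,\ldots,x_{\lfloor\Lambda n\rfloor}$ agree on $S(n,k)$. It is \emph{on-line} if it has look-ahead $1$.
\end{definition}

No computability is required of $S$. Note that $x_0,\ldots,x_n$ determine $q_1,\ldots,q_n$.

We recall some standard facts (cf.\ \cite[Lemmas~3.1, 3.3, 3.4]{Pinto}). The recursion is equivalent to the two conditions
\begin{gather}
x_n=x_0-\sum_{i=n-N+1}^nq_i,\label{sum}\\
x_n\in C_n\subseteq\{y\in X:\ip{q_n}{y-x_n}\le0\}\qquad(n\ge1).\label{normal}
\end{gather}
Let $D_n:=\frac12\|x_0-x_n\|^2-s_n$, the value of the dual objective of \cite{Han,GM}. By \eqref{sum}, for every $p\in X$,
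\begin{equation}\label{energy}
\tfrac12\|x_0-p\|^2-D_n=\tfrac12\|x_n-p\|^2+\sum_{i=n-N+1}^n\ip{x_i-p}{q_i}.
\end{equation}
For $p\in C$ the last sum is nonnegative by \eqref{normal}. Using \eqref{energy} at $n-1$ and at $n$ with $p:=x_n$ gives $D_n-D_{n-1}\ge\frac12\|x_n-x_{n-1}\|^2$. As $D_0=0$, the choice $p:=P_Cx_0$ yields
\begin{equation}\label{bounds}
0\le D_n\le\tfrac12,\qquad s_n\ge-\tfrac12,\qquad\|x_n-x_0\|\le2,\qquad\sum_{n\ge1}\|x_n-x_{n-1}\|^2\le1 .
\end{equation}

The next relativization credits $x_n$ with a part of the dual progress made after step $n$.

\begin{proposition}\label{Slambda}
For $\Lambda\ge1$ and $0\le\vartheta<1$,
\[
S_{\Lambda,\vartheta}(n,k):\equiv\ s_n-\vartheta\,(D_{\lfloor\Lambda n\rfloor}-D_n)<\frac1{k+1}
\]
is a relativization with look-ahead $\Lambda$ and modulus $\rho(r):=\lceil7(r+1)/(1-\vartheta)\rceil$. The premise of \eqref{fejer} even implies $\|x_{n+l}-p\|^2\le\frac1{r+1}$ for all $l$. For $\Lambda=1$, $\vartheta=0$ this property is $S_0$.
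\end{proposition}

\begin{proof}
Assume the premise and put $\delta:=\frac1{\rho(r)+1}$ and $E:=\frac12\|x_0-p\|^2-D_n$. By \eqref{energy}, $D_{\lfloor\Lambda n\rfloor}-D_n\le E$, and so $s_n<\delta+\vartheta E$. By \eqref{bounds},
\[
E=s_n+\tfrac12\left(\|x_0-p\|^2-\|x_0-x_n\|^2\right)\le s_n+\tfrac52\delta .
\]
Hence $2E\le7\delta/(1-\vartheta)\le\frac1{r+1}$. Since $(D_n)$ is nondecreasing, \eqref{energy} gives $\|x_{n+l}-p\|^2\le2E$.
\end{proof}

\section{Approximate $C/S$-point bounds: upper estimates}

In this section $O$-constants depend only on $N$ and on the parameter $\gamma$ below. We group the steps into sweeps. Put $y_m:=x_{mN}$, $\bq_m:=(q_{(m-1)N+i})_{i=1}^N\in X^N$ and, for $m\ge1$,
\[
\bd_m:=\bq_m-\bq_{m-1},\qquad\Delta_m:=D_{mN}-D_{(m-1)N}.
\]
The $i$-th component of $\bd_m$ is $d_{m,i}=x_{(m-1)N+i-1}-x_{(m-1)N+i}$. Let $U$ be the $N\times N$ matrix with $U_{ij}=1$ for $j>i$ and $0$ otherwise, acting on $X^N$. Then $(U\bd_m)_i=x_{(m-1)N+i}-y_m$, and so
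\begin{equation}\label{sweep}
s_{mN}=\ip{U\bd_m}{\bq_m},\qquad f(y_m)\le\sqrt N\|\bd_m\|,\qquad\|\bd_m\|^2\le2\Delta_m .
\end{equation}
By \eqref{energy} at index $nN$ with $p:=y_m$, together with \eqref{normal}, we have $\frac12\|x_0-y_m\|^2-D_{nN}\ge\ip{U\bd_m}{\bq_n}$. The left side equals $D_{mN}+s_{mN}-D_{nN}$. Therefore
\begin{equation}\label{convexity}
\sum_{l=m+1}^n\big(\Delta_l+\ip{U\bd_m}{\bd_l}\big)\le0\qquad(1\le m<n).
\end{equation}

\begin{proposition}\label{hardy}
Let $0\le\gamma\le\frac15$ and $\tau\ge1$. With $I_m:=[\tau+m-1,\tau+m]$ put $w_m:=\int_{I_m}t^{\gamma-1}dt$ and $W_m:=\int_{I_m}t^\gamma dt$. For every instance and every $T\in\N$:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{m=1}^Tw_ms_{mN}\le\frac{\lambda_N^+}{1-\gamma}\sum_{m=1}^TW_m\Delta_m+O(\tau^{\gamma-1/2})$;
\item[(b)] if $N\le3$ and $\gamma=\frac15$, then $\displaystyle\sum_{m=1}^Tw_ms_{mN}\le O(\tau^\gamma)$.
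\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta:=0$ in case (a) and $\eta:=\frac12$ in case (b). The indices $m,l$ range over $1,\ldots,T$. For $s,t>0$ and an $N\times N$ matrix $A$ define
\[
\mathcal K(s,t):=\begin{cases}s^{\gamma-1},&t\le s,\\-\eta\,s^{-1/5}t^{-3/5},&t>s,\end{cases}
\qquad\mathcal K_{ml}:=\int_{I_m}\int_{I_l}\mathcal K(s,t)\,dt\,ds,
\]
and $\mathcal B(A):=\sum_{m,l}\mathcal K_{ml}\ip{A\bd_m}{\bd_l}$.\\

\noindent{\bf Claim 1:} $\sum_mw_ms_{mN}+\frac54\eta\sum_mW_m\Delta_m\le\mathcal B(U)+O(\tau^{\gamma-1}+\eta\tau^\gamma)$.\\

\noindent{\bf Proof of claim:} We have $\mathcal K_{ml}=w_m$ for $l<m$ and $|\mathcal K_{mm}-w_m|\le2\tau^{\gamma-1}$. By \eqref{sweep} and $\sum\|\bd_m\|^2\le1$, the terms with $l\le m$ add up to $\sum_mw_ms_{mN}+O(\tau^{\gamma-1})$. This settles case (a).

In case (b), $\mathcal K_{ml}=-\eta u_mv_l$ for $l>m$, where $u_m:=\int_{I_m}s^{-1/5}ds$ and $v_l:=\int_{I_l}t^{-3/5}dt$. As $(v_l)$ is positive and decreasing, Abel summation of \eqref{convexity} gives
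\[
-\sum_{l>m}v_l\ip{U\bd_m}{\bd_l}\ge\sum_{l>m}v_l\Delta_l .
\]
So the terms with $l>m$ add up to at least $\eta\sum_l\Delta_lv_l\sum_{m<l}u_m$. For $t\in I_l$,
\[
\sum_{m<l}u_m=\tfrac54\left((\tau+l-1)^{4/5}-\tau^{4/5}\right)\ge\tfrac54\left(t^{4/5}-2\tau^{4/5}\right).
\]
Hence $v_l\sum_{m<l}u_m\ge\frac54(W_l-2\tau^{1/5})$, and it remains to use $\sum\Delta_l\le\frac12$. \hfill$\blacksquare$\\

Let $B_{ij}:=U_{ij}-\frac{j-i}N-\frac12$. This matrix is circulant, hence normal, with first row $(-\frac12,\frac12-\frac1N,\ldots,\frac12-\frac{N-1}N)$. Its eigenvalues are $-\frac12$ and $-\frac12+\frac{\mathrm i}2\cot\frac{\pi j}N$ for $1\le j<N$. Put $\kappa:=\cot\frac\pi N$.\\

\noindent{\bf Claim 2:} $\mathcal B(U)=\mathcal B(B)+O(\tau^{\gamma-1/2})$.\\

\noindent{\bf Proof of claim:} Since $\sum_id_{m,i}=y_{m-1}-y_m$,
\[
\ip{(U-B)\bd_m}{\bd_l}=\Big\langle\sum_j\big(\tfrac jN+\tfrac12\big)d_{m,j},\,y_{l-1}-y_l\Big\rangle-\Big\langle y_{m-1}-y_m,\,\sum_i\tfrac iNd_{l,i}\Big\rangle .
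\]
On $[\tau,\infty)$, the supremum norm and the total variation of $\mathcal K(s,\cdot)$ are $O(s^{\gamma-1})$. Those of $\mathcal K(\cdot,t)$ are $O(\chi(t))$, where $\chi(t):=t^{\gamma-1}+\eta\tau^{-1/5}t^{-3/5}$. Summation by parts and $\|y_m-x_0\|\le2$ therefore give
\[
\Big\|\sum_l\mathcal K_{ml}(y_{l-1}-y_l)\Big\|=O\Big(\int_{I_m}\chi\Big),\qquad
\Big\|\sum_m\mathcal K_{ml}(y_{m-1}-y_m)\Big\|=O\Big(\int_{I_l}\chi\Big).
\]
The claim follows by Cauchy--Schwarz, because $\sum\|\bd_m\|^2\le1$ and $\int_\tau^\infty\chi^2=O(\tau^{2\gamma-1})$. \hfill$\blacksquare$\\

\noindent{\bf Claim 3:} $\mathcal B(B)\le\Theta\sum_mW_m\Delta_m$, where
\[
\Theta:=\frac4{1-\gamma}\,\sup_{z\ge0}\left(\frac{\kappa z-2}{4+z^2}+\eta\,\frac{1+\kappa z}{1+z^2}\right)\ge0 .
\]
{\bf Proof of claim:} Let $\bd(t):=\bd_m$ on $I_m$ for $m\le T$, and $\bd(t):=0$ elsewhere. Put $V(u):=e^{(1+\gamma)u/2}\bd(e^u)$ and $\alpha:=\frac{1-\gamma}2$. Then $\int_\R\|V\|^2=\sum W_m\|\bd_m\|^2\le2\sum W_m\Delta_m$. Substituting $s=e^u$, $t=e^v$ gives
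\[
\mathcal B(B)=\iint\phi(v-u)\ip{BV(u)}{V(v)}\,du\,dv,\qquad
\phi(y):=\begin{cases}e^{\alpha y},&y\le0,\\-\eta e^{-\alpha y/2},&y>0.\end{cases}
\]
At the frequency $\alpha z/2$ the Fourier transform of $\phi$ is
$\hat\phi=\frac2\alpha\big(\frac1{2+\mathrm iz}-\frac\eta{1-\mathrm iz}\big)$.
Complexify $X$, diagonalize $B$ unitarily and apply Plancherel's theorem. The eigenvalues of $B$ have real part $-\frac12$ and imaginary part at most $\frac\kappa2$ in absolute value, so
\[
\mathcal B(B)\le\tfrac12\sup\left(-\re\hat\phi+\kappa|\im\hat\phi|\right)\int\|V\|^2=\tfrac12\Theta\int\|V\|^2 .
\]
This proves Claim 3. \hfill$\blacksquare$\\

For $\eta=0$ the supremum in $\Theta$ is $\frac14(\sqrt{1+\kappa^2}-1)=\frac14\lambda_N^+$, and the three claims give (a). In case (b) we have $\kappa\le1/\sqrt3$, and the expression under the supremum is
\[
\frac{3\kappa z^3-3z^2+6\kappa z}{2(4+z^2)(1+z^2)}\le\frac{\sqrt3z^3-3z^2+2\sqrt3z}{2(4+z^2)(1+z^2)}
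=\frac18-\frac{(z^2-2\sqrt3z+2)^2+z^2}{8(4+z^2)(1+z^2)} .
\]
Hence $\Theta\le\frac58=\frac54\eta$, and the three claims give (b).
\end{proof}

\begin{theorem}\label{upper}
\begin{enumerate}
\item[(i)] If $N\le3$, then $S_0$ has an approximate $C/S_0$-point bound $\Phi(k)=O((k+1)^7)$.
\item[(ii)] For every $N$, it has a bound $\Phi(k)=O\big((k+1)^3e^{\lambda_N^+(k+1)/2}\big)$.
\item[(iii)] Let $\log\Lambda>\lambda_N^+$. Choose $\vartheta\in(0,1)$ and $\gamma\in(0,\frac15]$ with
$\vartheta\,\frac{1-\Lambda^{-\gamma}}\gamma\ge\frac{\lambda_N^+}{1-\gamma}$,
which holds for $\vartheta$ near $1$ and $\gamma$ near $0$. Then $S_{\Lambda,\vartheta}$ has a bound $\Phi(k)=O((k+1)^{2+1/\gamma})$.
\end{enumerate}
In each case the approximate point satisfies the strict inequality $f(x_n)<\frac1{k+1}$.
\end{theorem}

\begin{proof}
In (i) and (ii) let $\Lambda:=1$ and $\vartheta:=0$. Put $\eps:=\frac1{k+1}$ and
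$a_m:=s_{mN}-\vartheta(D_{\lfloor\Lambda mN\rfloor}-D_{mN})\ge-1$.
Suppose that every $m\in\{1,\ldots,T\}$ satisfies $f(y_m)\ge\eps$ or $a_m\ge\eps$. It suffices to bound $T$. By \eqref{sweep} the first alternative occurs at most $N\eps^{-2}$ times, so
\begin{equation}\label{count}
\eps\int_\tau^{\tau+T}t^{\gamma-1}dt\le\sum_{m=1}^Tw_ma_m+2N\eps^{-2}\tau^{\gamma-1}.
\end{equation}

For (ii) take $\gamma:=0$ and $\tau:=\eps^{-3}$. Proposition~\ref{hardy}(a) and $\sum\Delta_m\le\frac12$ turn \eqref{count} into $\eps\log(1+T/\tau)\le\frac12\lambda_N^++O(\eps)$, which is the assertion.

For (i), where $\gamma:=\frac15$, and for (iii) take $\tau:=\eps^{-2}$. We show that $\sum w_ma_m\le O(\tau^\gamma)$. Then \eqref{count} gives $T=O(\tau\eps^{-1/\gamma})$, as required. In (i) this estimate is Proposition~\ref{hardy}(b). In (iii),
\[
\sum_{m\le T}w_m(D_{\lfloor\Lambda mN\rfloor}-D_{mN})\ge\sum_{l\le T}\Delta_l\sum_{l/\Lambda\le m<l}w_m,
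\]
and by the subadditivity of $t^\gamma$ the inner sum is at least
\[
\frac{(\tau+l-1)^\gamma-(\tau+l/\Lambda)^\gamma}\gamma\ge\frac{1-\Lambda^{-\gamma}}\gamma\,W_l-\frac{2\tau^\gamma}\gamma .
\]
The estimate now follows from Proposition~\ref{hardy}(a) and the choice of $\vartheta,\gamma$.
\end{proof}

\begin{application}\rm
Suppose that an instance has a modulus of regularity $\mu$ in the sense of \cite{KLN}: for $\|x-P_Cx_0\|\le1$, the inequality $f(x)<\frac1{\mu(k)+1}$ implies $\dist(x,C)<\frac1{k+1}$. We may assume $\mu(k)\ge k$. All iterates lie in this ball by \eqref{energy}. With $\rho$ from Proposition~\ref{Slambda} and $\Phi$ from Theorem~\ref{upper}(iii), the argument of \cite[Theorem~3.4]{KP} gives $n\le\Phi(\mu(\rho(r)))$ and $p\in C$ satisfying the premise of \eqref{fejer}. Hence
\[
\forall m\ge\Phi(\mu(\rho(r)))\left(\|x_m-P_Cx_0\|\le\frac2{\sqrt{r+1}}\right).
\]
For every $N$ this rate is polynomial in $\mu$, while the rates in \cite{Pinto,KP} are exponential in $\mu$.
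\end{application}

\section{Self-similar Dykstra sequences for $N\ge4$ sets}

From now on $N\ge4$ and $0<\lambda<\lambda_N^-$. We construct an unbounded sequence whose initial segments are all generated by Dykstra's algorithm. Along it, $D_n$ grows like $\frac12\log n$ while $s_n$ eventually stays above $\frac\lambda2$. The first step is a continuous profile, and this is the only place where $N\ge4$ rather than $N\ge3$ is needed. Put $\beta:=2/N$ and $\theta:=\frac\pi2-\frac\pi N=\frac\pi2(1-\beta)$.

\begin{lemma}\label{profile}
There is a finite measure $\nu$ on $(0,\infty)$, with positive density and finite third moment, such that
\[
\varphi(u):=-\re\int e^{\mathrm i\theta}(1+\mathrm i\xi)\,e^{(-1+\mathrm i\xi)u/2}\,d\nu(\xi)
\]
satisfies $\varphi(0)>\lambda\varphi'(0)>0$ and $\varphi(u)\le\varphi(0)+\varphi'(0)u$ for all $u\in\R$.
\end{lemma}

\begin{proof}
For any finite measure $\nu$ with finite second moment,
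\begin{equation}\label{phiprime}
\varphi'(u)=\tfrac12e^{-u/2}\int\cos\left(\theta+\tfrac12\xi u\right)(1+\xi^2)\,d\nu(\xi).
\end{equation}
We have $\sin(\theta+x)\le\sin\theta+x\cos\theta$ for $x\ge0$: for $x\le\pi$ compare derivatives, and for $x\ge1$ the right side is at least $1$. So $\int_0^u(\cos(\theta+\frac12\xi v)-\cos\theta)\,dv\le0$ for all $u\ge0$. Integration by parts shows that this remains true with the decreasing weight $e^{-v/2}$. Hence, for every positive $\nu$ and $u\ge0$,
\[
\varphi(u)-\varphi(0)\le\varphi'(0)\int_0^ue^{-v/2}dv\le\varphi'(0)u .
\]

To deal with $u<0$ we use, for $a>0$ and $y\ge0$,
\begin{equation}\label{residue}
\frac2\pi\int_0^\infty\cos(\theta-\xi y)\frac{\xi^{1-\beta}}{a^2+\xi^2}\,d\xi
=\frac1\pi\int_\R\frac{(\mathrm i\xi)^{1-\beta}e^{-\mathrm i\xi y}}{a^2+\xi^2}\,d\xi=a^{-\beta}e^{-ay},
\end{equation}
obtained by closing the contour in the lower half-plane. For $a\ge1$ let $\varphi_a$ belong to the measure
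\[
d\nu_a:=\frac4\pi\,\frac{a^\beta\xi^{1-\beta}}{(1+\xi^2)(a^2+\xi^2)}\,d\xi .
\]
By \eqref{phiprime} and \eqref{residue}, $\varphi_a'(-y)=e^{(1-a)y/2}$ for $y\ge0$. For $a>1$, partial fractions and \eqref{residue} give $J(y):=\int\cos(\theta-\xi y)\,d\nu_a=2(a^\beta e^{-y}-e^{-ay})/(a^2-1)$. Therefore
\[
\varphi_a(0)=J'(0)-J(0)=\psi(a):=\frac{2(a+1-2a^\beta)}{a^2-1}.
\]
The function $\psi$ is analytic at $1$, with $\psi(1)=1-2\beta$ and $\psi'(1)=-(\frac12-2\beta+\beta^2)$. By continuity $\varphi_1(0)=1-2\beta$.

For $1<a<b$ take $\nu:=(b^\beta-a^\beta)\nu_1+\nu_a-\nu_b$. Its density
\[
\frac4\pi\,\frac{\xi^{1-\beta}}{(1+\xi^2)^2}\left(b^\beta\frac{b^2-1}{b^2+\xi^2}-a^\beta\frac{a^2-1}{a^2+\xi^2}\right)
\]
is positive and $O(\xi^{-5-\beta})$. For $y\ge0$,
\[
\varphi'(-y)=b^\beta-a^\beta+e^{(1-a)y/2}-e^{(1-b)y/2}\ge b^\beta-a^\beta=\varphi'(0)>0,
\]
which gives the required inequality for $u<0$. Finally,
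\[
\frac{\varphi(0)}{\varphi'(0)}=1-\frac4N+\frac{\psi(a)-\psi(b)}{b^\beta-a^\beta}.
\]
As $a,b\to1$ this tends to $\frac N4-1-\frac2N$. For $(a,b)=(4,9)$ the numerator is $(25-16\cdot4^\beta+3\cdot9^\beta)/60$. It decreases on $0\le\beta\le\frac12$ and equals $\frac1{30}$ at $\beta=\frac12$. By convexity, $9^\beta-4^\beta\le2\beta=\frac4N$. So this choice gives a ratio of at least $\frac N{120}$, and one of the two choices gives a ratio greater than $\lambda$.
\end{proof}

\begin{proposition}\label{orbit}
There are sequences $(x_n),(q_n)$ in $X$ satisfying \eqref{sum}, with $q_n=0$ for $n\le0$, together with orthonormal vectors $e,e^*\perp x_0$, increasing positive reals $\alpha_n$ and an integer $L\ge1$, such that $e^*\perp q_n$ for all $n$ and:
\begin{enumerate}
\item[(a)] $\ip{q_n}{x_m-x_n}\le0$ whenever $m,n\ge1$ and $m\equiv n\pmod N$;
\item[(b)] $\alpha_n^2=\log n+o(1)$, $z_n:=x_n+\alpha_ne\to0$, and $(s_n)$ has a finite limit greater than $\frac\lambda2$;
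\item[(c)] for all large $M$, if $\alpha\ge\sqrt{\log M-\lambda}$, then $\ip{q_m}{-\alpha e-x_m}\le0$ for $1\le m\le M$;
\item[(d)] for all large $n$, $q_{n+1}\ne0$ and $\|z_n\|\,\|q_{n+1}\|\le L\ip{q_{n+1}}{x_n-x_{n+1}}$;
\item[(e)] $x_1,x_2,\ldots$ are linearly independent modulo the span of $e$ and $e^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in the separable real Hilbert space $Y\oplus\R e\oplus\R e^*\oplus\C^{N-1}$, embedded in $X$, where
\[
Y:=L^2(\nu;\C)\oplus\Big\{y\in\R^N:\sum y_i=0\Big\}.
\]
Let $R$ act on $Y$ by multiplication with $e^{-2\pi\mathrm i/N}$ on the first summand and by the cyclic shift on the second. It is orthogonal, $R^N=I$, and $\sum_lR^l=0$. In this proof $l$ ranges over $0,\ldots,N-1$ unless stated otherwise. With $y^0:=(1,0,\ldots,0)-\frac1N(1,\ldots,1)$ and a small $\eps>0$, define for $t>0$
\begin{align*}
Q(t)&:=\sqrt t\,\big(t^{\mathrm i\xi/2},\sqrt\eps\,y^0\big)\in Y,\\
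\Gamma_l(t)&:=\ip{R^{-l}Q(t)}{Q(1)}=\re\int e^{2\pi\mathrm il/N}t^{(1+\mathrm i\xi)/2}d\nu+\eps\left(\delta_{l0}-\tfrac1N\right)\sqrt t .
\end{align*}
Then $\ip{R^{-l}Q(s)}{Q(t)}=t\,\Gamma_l(s/t)$ and $\sum_l\Gamma_l=0$. Moreover $\Gamma_l\in C^3$ and $\Gamma_l^{(j)}(t)=O(t^{1/2-j})$ for $j\le3$. Since $\sum_ll\,e^{2\pi\mathrm il/N}=-\frac N{2\sin(\pi/N)}e^{\mathrm i\theta}$,
\[
K(t):=\sum_ll\,\Gamma_l'(t)=\frac N{4\sin(\pi/N)}\,\varphi(\log t)-\eps_1t^{-1/2},\qquad\eps_1:=\frac{(N-1)\eps}4 .
\]
Put $\sigma_0:=K(1)$ and $\sigma_1:=K'(1)>0$, and fix $\eps$ so small that $\sigma_0>\lambda\sigma_1$. By Lemma~\ref{profile},
\begin{equation}\label{F}
F(t):=K(t)-\sigma_0-\sigma_1\log t\le-\eps_1\left(t^{-1/2}-1+\tfrac12\log t\right).
\end{equation}
So $F<0$ away from $1$, $F(1)=F'(1)=0$ and $F''(1)<0$.

For a constant $\tau\in\R$ to be chosen and large real arguments put
\begin{gather*}
g(t):=\sqrt{\tfrac{2\sigma_1}N\log(t+\tau)},\qquad\bar g(t):=\sum_lg(t-l),\\
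h(n,m):=-n\sum_l\Gamma_l\Big(\frac{m-l}n\Big)=\sum_l\int_0^l\Gamma_l'\Big(\frac{m-v}n\Big)dv,\\
F_n(t):=h(n,nt)-h(n,n)-g(n)\big(\bar g(nt)-\bar g(n)\big).
\end{gather*}

\noindent{\bf Claim 1:} For suitable $\tau$ and $T\in\N$, $F_n(m/n)\le0$ for all integers $m,n\ge T$.\\

\noindent{\bf Proof of claim:} We have
\[
n\,g(n)\,\bar g'(nt)=\sum_l\frac{g(n)}{g(nt-l)}\cdot\frac{\sigma_1n}{N(nt-l+\tau)} .
\]
This and the integral formula for $h$ show that $F_n\to F$, together with the first two derivatives, uniformly on compact subsets of $(0,\infty)$. As $g(n)/g(n-l)=1+O(1/(n\log n))$, they also give
\[
F_n'(1)=-\frac1n\left(\frac12\sum_ll^2\Gamma_l'''(1)+\sigma_1\Big(\frac{N-1}2-\tau\Big)\right)+o\Big(\frac1n\Big).
\]
Choose $\tau$ so that the bracket vanishes. Let $m\ne n$ both be large and $t:=m/n$. We distinguish four ranges.

\emph{$t$ near $1$.} On a fixed neighbourhood of $1$ we have $F_n''\le-2c$ for some $c>0$. There $F_n(t)\le o(1/n)|t-1|-c(t-1)^2\le0$, because $|t-1|\ge1/n$.

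\emph{$t$ small.} For $t<1$ we have $h(n,m)=K(t)+O(t^{-1/2}/m)$, $h(n,n)=O(1)$ and
\[
g(n)\big(\bar g(n)-\bar g(m)\big)\le2\sum_l\big(g(n-l)^2-g(m-l)^2\big)=O(1+|\log t|).
\]
By \eqref{F}, $F_n(t)\le-\frac12\eps_1t^{-1/2}+O(1+|\log t|)$, which is negative for $t$ below a fixed $t_0>0$.

\emph{$t$ large.} For $t\ge1$, $|h(n,m)-h(n,n)|$ is bounded by a constant $c_1$. Fix $t_1>1$ with $\sigma_1\log t_1>c_1$. For $t\ge t_1$,
\[
F_n(t)\le c_1-g(n)\big(\bar g(nt_1)-\bar g(n)\big)\to c_1-\sigma_1\log t_1<0 .
\]

\emph{The remaining $t$.} These lie in a compact set on which $F<0$, and uniform convergence applies. \hfill$\blacksquare$\\

Write $n':=n+T$. Put $\hat q_n:=R^nQ(n')+g(n')e$ for $n\ge1$, $\hat q_n:=0$ for $n\le0$, and $\hat x_n:=-\sum_l\hat q_{n-l}$. For $n\ge N$,
\begin{equation}\label{xhat}
\hat x_n+\bar g(n')e=\sum_lR^{n-l}\big(Q(n')-Q(n'-l)\big)=O(n^{-1/2}),
\end{equation}
since $\|Q'(t)\|=\|Q'(1)\|t^{-1/2}$. If $m,n\ge N$ and $m\equiv n$, then $\ip{\hat q_n}{\hat x_m}=h(n',m')-g(n')\bar g(m')$. So by Claim~1,
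\[
\ip{\hat q_n}{\hat x_m-\hat x_n}=F_{n'}(m'/n')\le0 .
\]
It remains to repair the first sweep.\\

\noindent{\bf Claim 2:} $\ip{\hat q_n}{\hat x_m-\hat x_n}$ is bounded above over all $m\equiv n$ with $1\le\min\{m,n\}<N$.\\

\noindent{\bf Proof of claim:} Fix $1\le j<N$ and let $n\to\infty$ with $n\equiv j$. By \eqref{xhat}, $\ip{\hat q_j}{\hat x_n}\to-\infty$. By the Riemann--Lebesgue lemma, $\Gamma_l(t)=\sqrt t\,(\eps(\delta_{l0}-\frac1N)+o(1))$ as $t\to0$. Hence
\[
\ip{\hat q_n}{\hat x_j}\le-n'\sum_{l=0}^{j-1}\Gamma_l\Big(\frac{j'-l}{n'}\Big)\le-\sqrt{n'j'}\left(\eps\big(1-\tfrac jN\big)+o(1)\right),
\]
whereas $\ip{\hat q_n}{\hat x_n}=O(\log n)$. \hfill$\blacksquare$\\

For each $1\le j<N$ we run Dykstra's algorithm in the plane $\C$. With $\zeta:=e^{\mathrm i\pi/3}$, let the sets in positions $j,j+1,j+2$ (mod $N$) be $[0,4]$, $\R\zeta$, $\R\zeta^2$, and let all others be $\C$. Start at $-\frac{17}2\zeta^2$, which lies on $\R\zeta^2$ and has real part $\frac{17}4$. Nothing moves before step $j$. Steps $j,j+1,j+2$ produce $4,2\zeta,\zeta^2$, and from step $j+N$ on all iterates are $0$. The correction term has real part $\frac14$ at step $j$ and $-\frac14$ at steps $j+N,j+2N,\ldots$. So for this run the inner product in (a) is always $\le0$ by \eqref{normal}, and it equals $-1$ if $m\ne n$ and $\min\{m,n\}=j$.

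Let $(\tilde x_n),(\tilde q_n)$ in $\C^{N-1}$ be the direct sum of these $N-1$ runs, and put
\[
x_n:=A^{-1/2}(\hat x_n+c_2\tilde x_n),\quad q_n:=A^{-1/2}(\hat q_n+c_2\tilde q_n),\quad\alpha_n:=A^{-1/2}\bar g(n'),
\]
where $A:=2N\sigma_1$ and $c_2^2$ exceeds the bound from Claim~2. Then \eqref{sum} and (a) hold. For $n\ge2N$ we have $\tilde x_n=0$ and $\tilde q_n=\tilde q_{n-N}$.

For (b), note that $\bar g(n')^2=A\log n+o(1)$ and that $z_n=O(n^{-1/2})$ by \eqref{xhat}. For large $n$,
\[
As_n=A\|z_n\|^2+\sum_{i=n-N+1}^n\Big(h(i',i')+g(i')\big(\bar g(n')-\bar g(i')\big)\Big)\to N\sigma_0 .
\]
So $s_n\to\sigma_0/(2\sigma_1)>\lambda/2$.

For large $m$, the inequality in (c) says that $\alpha\ge A^{-1/2}\big(\bar g(m')-h(m',m')/g(m')\big)$. The square of the right side is $\log m-\sigma_0/\sigma_1+o(1)$, which is eventually below $\log m-\lambda$. For each of the finitely many other $m$ the inequality holds once $\alpha$ is large, because $\ip{q_m}e>0$.

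For (d), $\|z_n\|\,\|q_{n+1}\|=O(1)$, while for $n\ge2N$
\[
\ip{q_{n+1}}{x_n-x_{n+1}}=\ip{q_{n+1}}{q_{n+1}-q_{n+1-N}}\ge\frac{\|q_{n+1}\|^2-\|q_{n+1-N}\|^2}2\ge\frac{N\|Q(1)\|^2}{2A}.
\]

For (e), the functions $\xi\mapsto(n')^{\mathrm i\xi/2}$, $n\ge1$, are linearly independent in $L^2(\nu;\C)$. The component of $x_n$ in this space involves the $n$-th of them and no later one.
\end{proof}

\section{Approximate $C/S$-point bounds for arbitrary $S$}

\begin{theorem}\label{lower}
Let $N\ge4$, $\Lambda\ge1$ and $0<c<\frac12(\lambda_N^--\log\Lambda)$. There are $L,r_0\in\N$ with the following property. If $S$ is any relativization with look-ahead $\Lambda$ and modulus $\rho$, and $\Phi$ is an approximate $C/S$-point bound, then
\[
\forall r\ge r_0\ \Big(\Phi\big(L(\rho(r)+1)\big)>e^{cr}\Big).
\]
For $S=S_0$ one even has $\Phi(r)>e^{cr}$ for all $r\ge r_0$.
\end{theorem}

\begin{proof}
Choose $\lambda$ with $2c+\log\Lambda<\lambda<\lambda_N^-$ and take the data of Proposition~\ref{orbit}. For $M\in\N$ and a nonempty finite set $E$, let $\mathcal I(M,E)$ consist of $x_0$ and the polytopes
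\[
C_j:=\conv\big(\{x_m:1\le m\le M,\ m\equiv j\}\cup E\big),\qquad j=1,\ldots,N .
\]
Suppose that $M$ is large and that each point of $E$ has the form $-\alpha e+te^*$ with $\alpha\ge\sqrt{\log M-\lambda}$. By (a) and (c), condition \eqref{normal} holds for $n\le M$. So Dykstra's algorithm for $\mathcal I(M,E)$ generates exactly $x_0,\ldots,x_M$ in its first $M$ steps. By (e), already $C_1\cap C_2=\conv E$, and so $C=\conv E$.

For large $n$ let $\beta_n:=\sqrt{\log(\Lambda n)-\lambda}$, so that $\beta_n<\alpha_n$, and put
\[
p_n:=-\alpha_ne,\qquad p_n^*:=-\beta_ne+\sqrt{\beta_n(\alpha_n-\beta_n)}\,e^* .
\]
Then $\ip{x_0-p_n^*}{p_n-p_n^*}=0$, so $p_n^*$ is the projection of $x_0$ onto the segment $[p_n,p_n^*]$. Moreover
\[
\|p_n-p_n^*\|^2=\alpha_n(\alpha_n-\beta_n)\ge\tfrac12(\alpha_n^2-\beta_n^2)\to\tfrac12(\lambda-\log\Lambda)>c .
\]
Fix $c'>c$ and $n_0$ such that, for all $n\ge n_0$, the preceding statements apply with $M=\lfloor\Lambda n\rfloor$, (d) holds, and
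\begin{equation}\label{gap}
\|p_n-p_n^*\|^2\ge\|z_n\|^2+c',\qquad s_n\ge c' .
\end{equation}

Now let $r$ be large. Put $M:=\lfloor\Lambda e^{cr}\rfloor+1$ and $b:=(\|x_0\|^2+\alpha_M^2)^{1/2}$, so that $b^2=cr+O(1)$. Let $\mathcal I:=\mathcal I(M,\{p_M\})$, and let $f$ refer to its sets. Scaled by $1/b$, $\mathcal I$ is an instance. By \eqref{normal},
\begin{equation}\label{flower}
\|q_m\|\,f(x)\ge\ip{q_m}{x-x_m}\qquad(x\in X,\ 1\le m\le M).
\end{equation}

\noindent{\bf Claim 1:} If $r$ is large, then $f(x_n)/b>\frac1{r+1}$ for all $n<n_0$.\\

\noindent{\bf Proof of claim:} For fixed $n$ and $m\to\infty$, (b) gives
\[
\sum_{i=m-N+1}^m\ip{q_i}{x_n-x_i}=\ip{x_0-x_m}{x_n-x_m}-s_m\to\infty .
\]
So $\ip{q_i}{x_n-x_i}>0$ for some $i$. By \eqref{flower}, $f(x_n)$ is bounded below by a positive constant for all large $r$, whereas $b=O(\sqrt r)$. \hfill$\blacksquare$\\

\noindent{\bf Claim 2:} Let $r$ be large, $k:=L(\rho(r)+1)$ and $n_0\le n\le e^{cr}$. If $f(x_n)/b\le\frac1{k+1}$, then $S(n,k)$ fails for $\mathcal I/b$.\\

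\noindent{\bf Proof of claim:} By (d) and \eqref{flower} with $m=n+1$,
\[
\frac{\|x_n-p_n\|}b=\frac{\|z_n\|}b\le\frac{Lf(x_n)}b<\frac1{\rho(r)+1}.
\]
Let $\mathcal I':=\mathcal I(\lfloor\Lambda n\rfloor,\{p_n,p_n^*\})$. Since $\|x_0-p_n\|\le b$, also $\mathcal I'/b$ is an instance, and its iterates agree with those of $\mathcal I/b$ up to step $\lfloor\Lambda n\rfloor$. If $S(n,k)$ held for $\mathcal I/b$, then $S(n,k)$, and hence $S(n,\rho(r))$, would hold for $\mathcal I'/b$. By the Boyle--Dykstra theorem the iterates of $\mathcal I'/b$ converge to $p_n^*/b$. So \eqref{fejer} with $p:=p_n/b$ and $l\to\infty$ would give
\[
\|p_n^*-p_n\|^2\le\|z_n\|^2+\frac{b^2}{r+1}.
\]
This contradicts \eqref{gap} as soon as $b^2/(r+1)<c'$. \hfill$\blacksquare$\\

How large $r$ has to be does not depend on $S$ or $\rho$. As $k\ge r$, the two claims show that $\Phi(k)>e^{cr}$. For $S_0$, use Claim~1 together with $s_n/b^2\ge c'/b^2>\frac1{r+1}$ for $n_0\le n\le e^{cr}$.
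\end{proof}

Call a relativization \emph{polynomial} if it has a modulus and an approximate point bound which are both bounded by polynomials. Proposition~\ref{Slambda} and Theorems~\ref{upper} and~\ref{lower} give:

\begin{corollary}
Dykstra's algorithm for $N$ sets has a polynomial on-line relativization if and only if $N\le3$. For $N\ge4$, the infimum $\Lambda_N$ of the look-aheads of polynomial relativizations satisfies
\[
0<\lambda_N^-\le\log\Lambda_N\le\lambda_N^+ .
\]
\end{corollary}

\begin{remark}\rm
The proof of Theorem~\ref{lower} uses \eqref{fejer} only in the limit $l\to\infty$. So what cannot be certified in time is already the statement that $x_n$, if close to $C$, is close to $P_Cx_0$. All the instances used consist of polytopes, for each of which the algorithm converges linearly \cite{DH}. Their dimension grows with $r$, and we make no claim for a fixed finite dimension. We have also not determined the exact value of $\Lambda_N$, and the exponent $7$ for $N\le3$ is not claimed to be optimal.
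\end{remark}

\begin{thebibliography}{99}

\bibitem{BBHK} H.H. Bauschke, R.S. Burachik, D.B. Herman, C.Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections. Optim. Lett. 14 (2020), 1975--1987.

\bibitem{BR} E.G. Birgin, M. Raydan, Robust stopping criteria for Dykstra's algorithm. SIAM J. Sci. Comput. 26 (2005), 1405--1414.

\bibitem{BD} J.P. Boyle, R.L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces. In: Advances in Order Restricted Statistical Inference, Lecture Notes in Statistics 37, Springer, 1986, 28--47.

\bibitem{DH} F. Deutsch, H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. Numer. Funct. Anal. Optim. 15 (1994), 537--565.

\bibitem{GM} N. Gaffke, R. Mathar, A cyclic projection algorithm via duality. Metrika 36 (1989), 29--54.

\bibitem{Han} S.-P. Han, A successive projection method. Math. Programming 40 (1988), 1--14.

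\bibitem{HLP} G.H. Hardy, J.E. Littlewood, G. P\'olya, Inequalities. 2nd ed., Cambridge University Press, 1952.

\bibitem{KLN} U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, Moduli of regularity and rates of convergence for Fej\'er monotone sequences. Israel J. Math. 232 (2019), 261--297.

\bibitem{KP} U. Kohlenbach, P. Pinto, Fej\'er monotone sequences revisited. arXiv:2310.06528.

\bibitem{Park} J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

\bibitem{Pinto} P. Pinto, On the finitary content of Dykstra's cyclic projections algorithm. Z. Anal. Anwend., DOI 10.4171/ZAA/1768; numbering as in arXiv:2306.09791.

\bibitem{THG} A.B. Taylor, J.M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. 27 (2017), 1283--1313.

\bibitem{WP} X. Wang, T.K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm. SIAM J. Optim. 34 (2024); arXiv:2301.03026.

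\bibitem{ZF} G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968), 89--108.

\end{thebibliography}

\end{document}
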